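\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\qu}{\mathord{?}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\AC}{\mathsf{AC}}

\title{The Limits of Transitive Inference for Zetetic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Millson's defeasible calculus for inquiring agents is designed for regular erotetic implication, because that relation is transitive and so supports cut. We determine how far this choice can be relaxed over classical propositional logic, and at what price. There is a largest transitive relation between regular and general erotetic implication, and it is strictly larger than the regular one. If only the clause on useful answers is varied, subject to monotonicity and substitution, the transitive relations form a single descending chain with regular implication as its limit. Each has a sound and complete defeasible calculus. However, every member of the chain except the regular one has instances of length $N$ that need derivations of size $2^{N^{\delta}}$ for some $\delta>0$, even when all classical entailments and all regular implications are axioms. The bound is unconditional. It covers tree-shaped derivations, with boundedly many questions per sequent, in every calculus that has finitely many schematic rules, allows replacement of equivalents, and is sound before defeat is checked. For sound calculi built from finitely many axiom schemata and cut, it also covers derivations that reuse lines.
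\end{abstract}

\section{Agents, Inquiry, and Chains of Questions}

An inquiring, or \emph{zetetic}, agent seldom attacks its question directly. It trades the question for one that is easier to investigate, and it may trade that one for a third. If each trade is rational, we would like the agent to be entitled to the question it ends up with. In a sequent calculus this expectation takes the form of a cut rule for questions. Semantically, it is the demand that implication between questions be transitive.

\textsc{Inferential Erotetic Logic} (IEL) does not meet this demand in general. Its relation of erotetic implication, or \emph{e-implication}, counts an answer to the new question as useful if it narrows down the answers to the old one (Wi\'sniewski, 1995, 2013). The question whether $p$ therefore implies the question of which truth values $p$ and $q$ have. That question in turn implies the question whether $q$, which is of no use in settling the first. \emph{Regular} e-implication requires each answer to the new question to entail an answer to the old one, and it is transitive. For this reason Millson (2019, 2020) builds his defeasible calculi around it. The later paper closes by suggesting how the rules might be relaxed to cover the general relation, which would mean giving up cut. This leaves open whether some intermediate relation keeps cut, and whether an agent could reason with it as economically.

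We show that there are such relations. Say that a body of information \emph{$k$-wise addresses} a question when any $k$ of its models make a common answer true. Taking this as the test of usefulness gives a transitive relation for each $k\geq2$. The relation for $k=2$ contains every transitive relation between regular and general e-implication. Moreover, among tests that respect substitution and the addition of information, the $k$-wise tests and the regular one are the only ones that give transitivity.

Our main result is that each of these gains has an exponential price. Given the necessary classical entailments, a regular implication takes one erotetic step. By contrast, for every $k$ there are $k$-wise implications of a single yes--no question that have only exponentially large derivations, even when classical reasoning is free. The bound does not depend on a particular choice of rules. It holds for any finite set of schematic rules, together with replacement of equivalents, that derives only e-implications before any defeat check is made. It assumes that derivations are trees, as Millson's are, and that the number of questions in a sequent is bounded. Within these limits, regular implication is the only choice that combines cut with short derivations. (The printed rules of Millson's calculus need a restriction in order to be sound, as Example~\ref{ex:cases} shows. Our baseline is the relation they are meant to capture.)

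Several ingredients have precedents. Evaluating questions at pairs of worlds goes back to Groenendijk (2009) and Mascarenhas (2009). Bounding the size of information states gives the inquisitive hierarchy (Ciardelli and Roelofsen, 2011), for whose first-order members Litak and Sano (2025) give labelled calculi. Our classification shows that transitivity forces the corresponding hierarchy on IEL. It parallels one of the infinite chains in Post's (1941) lattice, and its induction is of the kind used by Baker and Pixley (1975). Cordes (2021) gives calculi for IEL itself, but we know of no published lower bound on the erotetic part of derivations in IEL.

Our bound uses monotone feasible interpolation (Kraj\'i\v{c}ek, 1997). Hrube\v{s} (2007) adapted this method to intuitionistic logic, and Je\v{r}\'abek (2009) extended it to logics of unbounded branching. Our relations inspect only $k$ valuations at a time and our rules are not fixed in advance, so we need a different way to extract circuits. We map each inference to an instance of the same rule in a single atom. We combine this with the familiar bisection of tree-shaped proofs (Impagliazzo, Pitassi, and Urquhart, 1994) and with a circuit construction in the style of Razborov (1995).

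We first define the implication relations (\S\ref{sec:inf}) and the calculi (\S\ref{sec:calc}). We then prove the classification, completeness, and the lower bounds (\S\ref{sec:main}). A worked example (\S\ref{sec:ex}) and some open problems (\S\ref{sec:concl}) follow.

\section{Erotetic Inferences}\label{sec:inf}

We largely follow the notation of Millson (2020). Declarative formulas, or \emph{d-wffs}, are built from countably many atoms with $\neg,\wedge,\vee$, and $\vDash$ is classical entailment. All sets of formulas are finite. We fix an atom $p$ and write $\top$ for $p\vee\neg p$ and $\bot$ for $p\wedge\neg p$. These also serve as the empty conjunction and the empty disjunction.

A \emph{question} $Q=\qu\{A_1,\dots,A_n\}$ is given by a set $dQ$ of at least two d-wffs, its (direct) \emph{answers}. We write $\qu A$ for $\qu\{A,\neg A\}$. We let $\qu\{A\}$ stand for $\qu\{A,\neg\neg A\}$, so that every nonempty set of d-wffs yields a question. Substitutions act on a question through its answers.

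\begin{definition}[Erotetic Implication]\label{def:imp}
$Q$ \emph{e-implies} $Q'$ on the basis of a set $X$ of d-wffs iff
\begin{itemize}
\item[(i)] $X\cup\{A\}\vDash\bigvee dQ'$ for every $A\in dQ$, and
\item[(ii)] for every $B\in dQ'$ there is a nonempty $\Theta\subsetneq dQ$ with $X\cup\{B\}\vDash\bigvee\Theta$.
\end{itemize}
The implication is \emph{regular} if each $\Theta$ can be taken to be a singleton. We call it \emph{strong} if, in addition,
\begin{itemize}
\item[(iii)] $X$ entails no answer to $Q$ and no answer to $Q'$.
\end{itemize}
\end{definition}

Clause (iii) expresses erotetic defeat. For regular implications its second half follows from its first, so strong regular implication is exactly Millson's e$_{sr}$-implication.

The regular and general relations differ only in what clause (ii) asks of the information $X\cup\{B\}$. We make that requirement a parameter.

\begin{definition}[Standard]\label{def:standard}
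A \emph{standard} is a relation $Z\rhd Q$, read ``$Z$ addresses $Q$,'' between sets of d-wffs and questions such that:
\begin{itemize}
\item[(S1)] if $Z$ entails an answer to $Q$, then $Z\rhd Q$;
\item[(S2)] if $Z\rhd Q$, then $Z\vDash\bigvee\Theta$ for some nonempty $\Theta\subsetneq dQ$;
\item[(S3)] if $Z\rhd Q$, the substitution $\sigma$ is injective on $dQ$, and $Z'\vDash\bigwedge\sigma Z$, then $Z'\rhd\sigma Q$.
\end{itemize}
We write $X\mid Q\Rightarrow_\rhd Q'$ when clause (i) holds and $X\cup\{B\}\rhd Q$ for every $B\in dQ'$. The standard is \emph{transitive} if $\Rightarrow_\rhd$ is transitive for each fixed $X$.
\end{definition}

Condition (S3) says that addressing a question is a matter of logical form and survives the arrival of further information. The least standard yields regular e-implication and the greatest yields general e-implication.

\begin{definition}[$k$-wise Implication]\label{def:kwise}
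For $2\leq k<\infty$, let $Z\rhd_k Q$ iff for any $k$ models of $Z$, not necessarily distinct, some answer to $Q$ is true in all of them. Let $Z\rhd_\infty Q$ iff $Z$ entails an answer to $Q$. We write $\Rightarrow_k$ for the implication relation obtained from $\rhd_k$, and $X\mid Q\twoheadrightarrow_k Q'$ when clause (iii) holds as well.
\end{definition}

The formula $T_k(C_0,\dots,C_k)=\bigvee_{j}\bigwedge_{i\neq j}C_i$ will be useful. It says that at most one of $C_0,\dots,C_k$ is false.

\begin{lemma}\label{lem:chain}
Each $\rhd_k$, for $2\leq k\leq\infty$, is a transitive standard, and each $\twoheadrightarrow_k$ is transitive for fixed $X$. The relations $\twoheadrightarrow_2,\twoheadrightarrow_3,\dots$ form a strictly descending chain, and $\rhd_\infty$ is the intersection of the $\rhd_k$ with $k$ finite.
\end{lemma}

\begin{proof}
Condition (S1) and the inclusions are immediate. For (S2), suppose that $Z\rhd_2Q$ and fix $A\in dQ$. Then $Z$ entails $A$ or $\bigvee(dQ\setminus\{A\})$, since countermodels to these two entailments would share no answer. For (S3), if $w$ is a model of $Z'$, then the valuation that gives each atom $x$ the value of $\sigma x$ at $w$ is a model of $Z$.

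Suppose that $X\mid Q\Rightarrow_kR$ and $X\mid R\Rightarrow_kQ'$. Clause (i) composes. For $B\in dQ'$, any $k$ models of $X\cup\{B\}$ share some $C\in dR$. They are then models of $X\cup\{C\}$ and so share an answer to $Q$. For $k=\infty$, argue with all the models at once. Clause (iii) for $Q$ and $Q'$ is inherited from the two premises when they are strong.

For strictness, let $T=T_k(p_0,\dots,p_k)$ and $Q=\qu\{p_0,\dots,p_k,\neg T\}$. Then $\emptyset\mid Q\twoheadrightarrow_k\qu T$. But $k+1$ models of $T$ that falsify different atoms $p_j$ share no answer. Finally, if $Z$ entails no answer to a question with $n$ answers, then one countermodel for each answer shows that $\rhd_n$ fails.
\end{proof}

These relations can be tested with an ordinary classical prover. The lower bounds below therefore concern derivations, and not the difficulty of the decision problem.

\begin{fact}\label{fact:copies}
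Let $F^{1},\dots,F^{k}$ denote copies of a formula or set $F$ over $k$ disjoint sets of atoms. Then $Z\rhd_kQ$ iff $Z^{1}\cup\dots\cup Z^{k}\vDash\bigvee_{A\in dQ}(A^{1}\wedge\dots\wedge A^{k})$.
\end{fact}

\section{The Calculi}\label{sec:calc}

\subsection{The calculi $\SC_k$ and $\AC_k$}

A sequent $\Gamma\vdash_{\mathbf S}\Delta$ has a set of d-wffs and questions on each side and carries a \emph{defeater set} $\mathbf S$, which is a set of sets of d-wffs. It is \emph{defeated} if the d-wffs in $\Gamma$ entail $\bigvee\Theta$ for some $\Theta\in\mathbf S$.\footnote{Millson also counts $\bigvee dQ$, for $Q\in\Gamma$, among the premises of this test. We leave it out in order to match clause (iii) exactly. The difference does not affect the lower bounds.} As in Millson (2020), a \emph{derivation} is a finite tree built by the rules, and a \emph{proof} is a derivation that contains no defeated sequent. Our axioms have empty defeater sets, our rules take the union of the defeater sets of their premises, and Millson's rule $\mathsf{DE}$ lets a defeater set be enlarged. Defeater sets thus have no effect on derivability, and we omit them when only derivations are at issue.

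We wish to measure what lies beyond classical and regular reasoning, so we grant both as axioms:
\begin{align*}
\Cl:&\quad X\vdash\varUpsilon, &&\text{whenever } X\vDash\textstyle\bigvee\varUpsilon;\\
\Reg:&\quad X,Q\vdash Q', &&\text{whenever } X\mid Q\Rightarrow_\infty Q'.
\end{align*}
Here $X$ and $\varUpsilon$ are sets of d-wffs. An instance of $\Reg$ corresponds to one application of Millson's rule ${\vdash}\qu_2$ to premises that express classical entailments.

We also grant replacement of equivalents. Two questions are \emph{equivalent} if every answer to either entails an answer to the other. Two sequents are \emph{equivalent} if:
\begin{itemize}
\item the d-wffs in their antecedents have equivalent conjunctions;
\item the d-wffs in their succedents have equivalent disjunctions; and
\item each question in either sequent is equivalent to a question on the same side of the other.
\end{itemize}
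The rule $\Eq$ passes from a sequent to any equivalent one.

Reasoning by cases, on the other hand, cannot be granted in the presence of questions.

\begin{example}\label{ex:cases}
Let $C=(p\wedge q)\vee(\neg p\wedge\neg q)$ and $D=(p\wedge\neg q)\vee(\neg p\wedge q)$. With empty axiom defeater sets, Millson's calculus $\SC^?$ proves $C,\qu p\vdash\qu q$ and $D,\qu p\vdash\qu q$ by ${\vdash}\qu_2$, each with defeater set $\{\{p\},\{\neg p\}\}$. Its rule ${\vee}{\vdash}$ then yields the undefeated sequent $C\vee D,\qu p\vdash\qu q$. Since $C\vee D$ is a tautology, this is not an e-implication. The soundness half of Theorem~2 in Millson (2020) therefore requires a restriction on erotetic side formulas.
\end{example}

The trouble is that two models may fall under different cases. It disappears if the cases overlap so much that any $k$ models fall under a common one. This suggests the following \emph{split} rule:
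\[
\frac{X,C_j,Q\vdash Q'\quad(0\leq j\leq k)\qquad\qquad X\vdash C_i,C_j\quad(0\leq i<j\leq k)}{X,Q\vdash Q'}\ \mathsf{Sp}_k
\]
Alternatively, we may use a \emph{threshold} axiom together with cut on questions:
\begin{gather*}
\mathsf{Th}_k:\quad \qu\{\Sigma,C_0,\dots,C_k\}\vdash\qu\{\Sigma,C_0,\dots,C_k,T_k(C_0,\dots,C_k)\}\\[2mm]
\frac{X,Q\vdash R\qquad X',R\vdash Q'}{X,X',Q\vdash Q'}\ \mathit{cut}
\end{gather*}
Here $\Sigma$ is any set of further answers, and the $C_j$ need not be distinct.

\begin{definition}[$\SC_k$ and $\AC_k$]
For $2\leq k<\infty$, the calculus $\SC_k$ consists of $\Cl$, $\Reg$, $\Eq$, and $\mathsf{Sp}_k$. The calculus $\AC_k$ consists of $\Reg$, $\mathsf{Th}_k$, and $\mathit{cut}$.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
Every instance of $\mathsf{Th}_k$ is a $k$-wise implication. If $X,Q\vdash Q'$ is derived from instances of $\Cl$ and from $k$-wise implications by means of $\Eq$, $\mathsf{Sp}_k$, and $\mathit{cut}$, then $X\mid Q\Rightarrow_kQ'$.
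\end{lemma}

\begin{proof}
Any $k$ models of $T_k(C_0,\dots,C_k)$ falsify at most $k$ of the $C_j$ between them, so they share one. This gives the first claim.

Call $X\vdash\varUpsilon$ \emph{correct} if $X\vDash\bigvee\varUpsilon$, and call $X,Q\vdash Q'$ \emph{correct} if $X\mid Q\Rightarrow_kQ'$. Cut preserves correctness by (S3) and Lemma~\ref{lem:chain}. If the premises of $\mathsf{Sp}_k$ are correct, then $X\vDash T_k(C_0,\dots,C_k)$. Any $k$ models of $X$ are then models of a single $X\cup\{C_j\}$, so the conclusion is correct. Equivalent sequents of the two forms are either both correct or both incorrect. By induction, every sequent in the derivation is equivalent to a correct one, and the second claim follows.
\end{proof}

\subsection{Schematic calculi}

A lower bound for $\SC_k$ or $\AC_k$ alone might only reflect a poor choice of rules. We therefore consider arbitrary schematic rules.

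\begin{definition}[Rule Schema]\label{def:schema}
Schemata contain variables of three sorts:
\begin{itemize}
\item \emph{statement variables}, which range over d-wffs;
\item \emph{list variables}, which range over sets of d-wffs;
\item \emph{context variables}, each of which ranges either over sets of d-wffs or over sets of d-wffs and questions.
\end{itemize}
A \emph{statement schema} is a Boolean combination of statement variables. A \emph{question schema} has the form $\qu\{\dots\}$, with finitely many statement schemata and list variables inside the braces. A \emph{sequent schema} has finitely many statement schemata, question schemata, and context variables on each side. List variables may also stand alone in its succedent. A \emph{rule schema} has finitely many sequent schemata as premises, possibly none, and one as conclusion. Its instances are given by all assignments to the variables that leave no question without an answer.
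\end{definition}

A variable for a question can be written $\qu\{\Sigma\}$, so $\mathsf{Sp}_k$, $\mathsf{Th}_k$, and $\mathit{cut}$ are rule schemata. No subformula property is required.

\begin{definition}[Schematic and Axiomatic Calculi]
A \emph{schematic calculus} consists of $\Cl$, $\Reg$, $\Eq$, and finitely many rule schemata. An \emph{axiomatic calculus} consists of $\Reg$, $\mathit{cut}$, and finitely many premise-free rule schemata whose instances have the form $X,Q\vdash Q'$.

A calculus is \emph{sound} if every derivable sequent of the form $X,Q\vdash Q'$ is an e-implication. It is \emph{adequate} for a standard $\rhd$ if such a sequent is derivable exactly when $X\mid Q\Rightarrow_\rhd Q'$.
\end{definition}

Adequate calculi are sound. We assume nothing about the meaning of sequents of other forms. The \emph{size} of a derivation is its total number of symbols, each atom counting as one. Its \emph{width} is the greatest number of questions in any one of its sequents. A defeat mechanism can only disqualify derivations, so a lower bound for derivations is also a lower bound for proofs.

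\section{Main Results}\label{sec:main}

\subsection{The transitive relations}

We begin with an upper limit that assumes no closure condition other than transitivity.

\begin{theorem}\label{thm:ceiling}
Let $\leadsto$ be any relation that contains strong regular e-implication, is contained in e-implication, and is transitive for each fixed $X$. Then $\leadsto$ is contained in $\Rightarrow_2$. Hence $\Rightarrow_2$ is the largest such relation, and $\twoheadrightarrow_2$ is the largest that obeys clause \textup{(iii)}.
\end{theorem}

\begin{proof}
Suppose that $X\mid Q\leadsto Q'$, that $B\in dQ'$, and that two models $u,v$ of $X\cup\{B\}$ share no answer to $Q$. By clause (ii), each of them satisfies some answer. Let $C$ be the disjunction of the answers to $Q$ that are true at $u$, and let $D$ be the disjunction of the others. Then $u$ satisfies $C$ but not $D$, and $v$ satisfies $D$ but not $C$.

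It follows that $X$ entails neither $C$, nor $D$, nor any answer to $Q$. So $\qu\{C,D\}$ strongly regularly implies $Q$ on the basis of $X$. By transitivity it e-implies $Q'$, and hence $X\cup\{B\}$ entails $C$ or entails $D$. This contradicts the choice of $u$ and $v$. The last sentence of the theorem follows by Lemma~\ref{lem:chain}.
\end{proof}

\begin{theorem}\label{thm:class}
The transitive standards are exactly $\rhd_2,\rhd_3,\dots$ and $\rhd_\infty$.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:chain}. For the other, let $\rhd$ be a transitive standard. By (S3), $Z\rhd Q$ iff $Z\mid Q\Rightarrow_\rhd\qu\{\top\}$. Theorem~\ref{thm:ceiling} therefore gives ${\rhd}\subseteq{\rhd_2}$. We also have:
\begin{equation}\tag{$*$}
\text{if } Z\rhd R \text{ and } Z\cup\{C\}\rhd Q \text{ for every } C\in dR, \text{ then } Z\rhd Q.
\end{equation}
Indeed, $Z\vDash\bigvee dR$ by (S2), so the hypotheses give $Z\mid Q\Rightarrow_\rhd R$ and $Z\mid R\Rightarrow_\rhd\qu\{\top\}$.

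If ${\rhd}\subseteq{\rhd_k}$ for every finite $k$, then ${\rhd}={\rhd_\infty}$ by Lemma~\ref{lem:chain} and (S1). Otherwise, let $k$ be the greatest integer with ${\rhd}\subseteq{\rhd_k}$. There are then $Z_0$ and $R_0$ with $Z_0\rhd R_0$, and models $w_0,\dots,w_k$ of $Z_0$ that share no answer to $R_0$.

We show that $Z\rhd_kQ$ implies $Z\rhd Q$. Fix a finite set $P$ of atoms containing those of $Z$ and $Q$, and argue by induction on the number $m$ of valuations of $P$ that satisfy $Z$. If $m\leq k$, then $Z$ entails an answer to $Q$ and (S1) applies.

If $m>k$, divide these valuations into $k+1$ nonempty classes, defined by formulas $E_0,\dots,E_k$ over $P$. For each atom $x$ put
\[
\sigma x=\Bigl(\bigvee\{E_j: w_j\vDash x\}\Bigr)\wedge(x\vee\neg x).
\]
Distinct atoms have distinct images. Every image contains $\wedge$, while the right conjunct of $\sigma x$ does not, so no atom has the same image as a compound formula. It follows by induction that $\sigma$ is injective on formulas.

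At any model of $E_j$, a formula $\sigma F$ has the value that $F$ has at $w_j$. Hence $Z\vDash\bigwedge\sigma Z_0$, and $Z\rhd\sigma R_0$ by (S3). Each $C\in dR_0$ is false at some $w_j$, and then $\sigma C\vDash\neg E_j$. The set $Z\cup\{\neg E_j\}$ has fewer than $m$ models and still $k$-wise addresses $Q$. By the inductive hypothesis and (S3), $Z\cup\{\sigma C\}\rhd Q$. Now $(*)$, with $R=\sigma R_0$, gives $Z\rhd Q$.
\end{proof}

\begin{theorem}\label{thm:adequate}
Let $2\leq k<\infty$. Both $\SC_k$ and $\AC_k$ are adequate for $\rhd_k$. In either calculus, with $\mathbf S=\{\{A\}:A\in dQ\cup dQ'\}$,
\[
X\mid Q\twoheadrightarrow_kQ'\quad\text{iff}\quad X,Q\vdash_{\mathbf S}Q'\text{ is provable.}
\]
For fixed $k$, every $k$-wise implication of length $N$ has an $\SC_k$-derivation of width $2$ and size $2^{O(N)}$.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:sound}. Suppose that $X\mid Q\Rightarrow_kQ'$. We count models over the atoms of this sequent.

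\emph{The calculus $\SC_k$.} Let $X$ have $m$ models. If $m\leq k$, the sequent is an instance of $\Reg$. Otherwise divide the models as evenly as possible into classes defined by $E_0,\dots,E_k$, and apply $\mathsf{Sp}_k$ with $C_j=\neg E_j$. The declarative premises are instances of $\Cl$. The others are $k$-wise implications whose contexts have at most $m-\lfloor m/(k+1)\rfloor\leq(1-\frac1{2k+2})m$ models. Since $m\leq2^N$, repeating this step gives a derivation of height $O(N)$ and bounded branching. Each $E_j$ can be written with $O(N2^N)$ symbols, so the size is $2^{O(N)}$.

\emph{The calculus $\AC_k$.} Call $R$ an \emph{expansion} of $Q$ if it results from $Q$ by repeatedly adding an answer $T_k(C_0,\dots,C_k)$, where the $C_j$ are already answers. Then $Q\vdash R$ is derivable and every answer to $R$ entails $\bigvee dQ$. Pooling the answers of two expansions gives an expansion.

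We claim that if $Z\rhd_kQ$, then $Z$ entails an answer to some expansion of $Q$. This is clear if $Z$ has at most $k$ models. Otherwise divide its models as above. By induction each $Z\cup\{\neg E_j\}$ entails such an answer $C_j$, and so $Z\vDash T_k(C_0,\dots,C_k)$. Applying the claim to $X\cup\{B\}$ for every $B\in dQ'$, we obtain an expansion $R$ for which $X,R\vdash Q'$ is an instance of $\Reg$. A final cut completes the derivation.

\emph{Defeat.} The sequent $X,Q\vdash_{\mathbf S}Q'$ is undefeated exactly when clause (iii) holds. In that case a derivation with empty defeater sets, followed by $\mathsf{DE}$, is a proof.
\end{proof}

\subsection{The size of derivations}

We now turn derivations into monotone circuits. These have binary $\wedge$ and $\vee$ gates and may use the constants $0$ and $1$. The size of a circuit is its number of gates. A circuit \emph{accepts} a set of its inputs if it outputs $1$ when exactly those inputs are $1$, and \emph{rejects} the set otherwise.

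\begin{definition}[State, Separator]
A \emph{state} is a triple $(U,V,\Phi)$, where $U$ and $V$ are sets of valuations and $\Phi$ is a set of d-wffs. A d-wff is \emph{common} in the state if it is true throughout $U\cup V$. The state is \emph{closed} if $U$ or $V$ is empty or some member of $\Phi$ is common, and \emph{open} otherwise. A \emph{refinement} of the state is obtained by shrinking $U$ and $V$ and enlarging $\Phi$.

A \emph{separator} for the state is a monotone circuit, with one input for each member of $\Phi$, that
\begin{itemize}
\item accepts $\{A\in\Phi:u\vDash A\}$ for every $u\in U$, and
\item rejects $\{A\in\Phi:v\nvDash A\}$ for every $v\in V$.
\end{itemize}
We write $\cost(U,V,\Phi)$ for the least size of a separator, or $\infty$ if there is none.
\end{definition}

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{itemize}
\item[(a)] A closed state has cost $0$.
\item[(b)] If $U=U_1\cup\dots\cup U_m$ and $V=V_1\cup\dots\cup V_m$, then
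\[\cost(U,V,\Phi)\leq m^2+\sum_{i,j}\cost(U_i,V_j,\Phi).\]
\item[(c)] Let $U_A$ and $V_A$ be the sets of models of $A$ in $U$ and in $V$. For any set $\Sigma$ of d-wffs,
\[\cost(U,V,\Phi)\leq\cost(U,V,\Phi\cup\Sigma)+\sum_{A\in\Sigma}\cost(U_A,V_A,\Phi).\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), use a constant or the input of a common formula. For (b), if $K_{ij}$ is a separator for $(U_i,V_j,\Phi)$, use $\bigvee_i\bigwedge_jK_{ij}$.

For (c), take a separator $K$ for $(U,V,\Phi\cup\Sigma)$. Replace each of its inputs $A\in\Sigma\setminus\Phi$ by a separator $K_A$ for $(U_A,V_A,\Phi)$. On the set associated with $u\in U$, the circuit $K_A$ outputs $1$ whenever $u\vDash A$. So $K$ receives a superset of a set it accepts. On the set associated with $v\in V$, the circuit $K_A$ outputs $0$ whenever $v\vDash A$. So $K$ receives a subset of a set it rejects. The result follows by monotonicity.
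\end{proof}

\begin{definition}[Deciding a Sequent]
A state $(U,V,\Phi)$ \emph{decides} $\Gamma\vdash\Delta$ iff:
\begin{itemize}
\item[(D1)] each of the following has a constant truth value on $U$ and a constant truth value on $V$: the conjunction of the d-wffs in $\Gamma$, the disjunction of the d-wffs in $\Delta$, and $\bigvee dR$ for each question $R$ in the sequent;
\item[(D2)] each question $R$ in the sequent either has a common answer or satisfies $dR\subseteq\Phi$.
\end{itemize}
\end{definition}

Both conditions are preserved by refinement.

\begin{lemma}\label{lem:decide}
Suppose that a sequent has at most $\omega$ questions, each with at most $L$ answers, and put $M=4^{\omega+2}(L+1)^\omega$. Every state has a list of at most $M$ refinements, each deciding the sequent, such that its cost is at most $M$ plus the sum of their costs.
\end{lemma}

\begin{proof}
Divide $U$ and $V$ according to the truth values of the at most $\omega+2$ formulas in (D1), and apply Lemma~\ref{lem:cost}(b). Then, for each question $R$ in turn, apply Lemma~\ref{lem:cost}(c) with $\Sigma=dR$ to every state obtained so far. Each application replaces a state by at most $L+1$ refinements, all of which satisfy (D2) for $R$.
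\end{proof}

Since the rules of the calculus are unknown, we cannot examine them one by one. Instead we associate with each decided sequent a sequent in the single atom $p$, and ask whether the calculus derives it.

\begin{definition}[Shadow]
Let an open state $(U,V,\Phi)$ decide $\Gamma\vdash\Delta$, and choose $u\in U$ and $v\in V$. For a d-wff $A$, let $A^*$ be $\top$, $p$, $\neg p$, or $\bot$, according as $A$ is true at both $u$ and $v$, at $u$ only, at $v$ only, or at neither.

For a set $\Sigma$ of d-wffs, obtain $\Sigma^\circ$ by replacing each $A$ with $A^*$, with one exception: if $A$ is true at both $u$ and $v$ but is not common, replace it with the two formulas $p$ and $\neg p$. For a question $R$, let $R^*$ be the question formed from $(dR)^\circ$. The \emph{shadow} of the sequent is $\Gamma^*\vdash\Delta^*$, where $*$ is applied to each member.
\end{definition}

Thus $A^*$ has the value of $A$ at $u$ when $p$ is true, and its value at $v$ when $p$ is false. If $R$ has a common answer, then $R^*$ is equivalent to $\qu\{\top\}$. If it has none, then $R^*$ is equivalent to $\qu p$, $\qu\{p\}$, $\qu\{\neg p\}$, or $\qu\{\bot\}$, according as $\bigvee dR$ is true at both $u$ and $v$, at $u$ only, at $v$ only, or at neither.

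By (D1), the shadow is therefore independent of $u$ and $v$ up to equivalence. By (D2), a question without a common answer cannot acquire one in an open refinement. So the shadow is also unchanged, up to equivalence, in every open refinement.

Fix a schematic calculus $\mathsf C$. An open state that decides a sequent \emph{verifies} it if its shadow is derivable in $\mathsf C$, and \emph{refutes} it otherwise. Because $\mathsf C$ contains $\Eq$, these notions are well defined and are preserved in open refinements.

\begin{lemma}[Single Inferences]\label{lem:local}
There is a constant $\kappa_0$, depending only on $\mathsf C$, with the following property. If an open state verifies all the premises of an inference of $\mathsf C$ and refutes its conclusion, then its cost is at most $\kappa_0$. Here axioms count as inferences without premises.
\end{lemma}

\begin{proof}
In the first three cases we show that there is no such state.

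\emph{Case 1: $\Cl$.} The entailment holds at $u$ and at $v$, so its shadow is again an instance of $\Cl$.

\emph{Case 2: $\Eq$.} The answers of equivalent questions have equivalent disjunctions, and one of the questions has a common answer iff the other does. So the premise and the conclusion have equivalent shadows.

\emph{Case 3: $\Reg$.} Let the axiom be $X,Q\vdash Q'$. The formulas $\bigvee dQ$ and $\bigvee dQ'$ agree on the models of $X$, so $\bigvee dQ^*$ and $\bigvee dQ'^*$ agree on the models of $X^*$. This gives clause (i) for the shadow. Let $B\in dQ'^*$. If at most one value of $p$ satisfies $X^*\cup\{B\}$, the same agreement shows that this set entails an answer to $Q^*$. If both values do, then every member of $X$ is common by (D1), and $Q'$ has a common answer. By regularity $Q$ has a common answer, so $\top\in dQ^*$. The shadow is thus an instance of $\Reg$.

\emph{Case 4: an instance of a rule schema with $h$ statement variables.} Divide each of $U$ and $V$ into $2^h$ classes, according to the truth values of the d-wffs $A_1,\dots,A_h$ assigned to these variables. We claim that all $4^h$ resulting states are closed. The cost is then at most $4^h$ by Lemma~\ref{lem:cost}.

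Suppose that one of them is open. It still verifies the premises and refutes the conclusion. Compute $*$ and $\circ$ in this state, and form a new instance of the same schema as follows:
\begin{itemize}
\item replace the value $A_i$ of each statement variable with $A_i^*$;
\item replace the value $\Sigma$ of each list variable with $\Sigma^\circ$;
\item replace the value $\Gamma$ of each context variable with $\Gamma^*$.
\end{itemize}
This is a legitimate instance, since sets of d-wffs remain sets of d-wffs and nonempty sets remain nonempty.

For a statement schema $\varphi$, the formula $\varphi(A_1^*,\dots,A_h^*)$ is equivalent to $(\varphi(A_1,\dots,A_h))^*$. If $\varphi(A_1,\dots,A_h)$ is true at both $u$ and $v$, then it is common, because the $A_i$ are constant on each of the two classes. So the exception in the definition of $\circ$ never applies to it. For a list variable standing alone in a succedent, $\bigvee\Sigma^\circ$ is equivalent to $\bigvee\Sigma^*$. Each sequent of the new instance is therefore equivalent to the shadow of the corresponding old sequent.

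The shadows of the premises are derivable. By $\Eq$ and the new instance, so is the shadow of the conclusion. This is a contradiction.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
For every sound schematic calculus $\mathsf C$ there is a constant $\kappa$ with the following property. Suppose that $X,Q\vdash Q'$ has a derivation with $t$ nodes, size $L$, and width $\omega$. Let $B\in dQ'$, and let $W$ be the set of models of $X\cup\{B\}$. Then
\[
\cost(W,W,dQ)\leq\kappa\cdot2^{\kappa\,\omega\log L\log t}.
\]
\end{lemma}

\begin{proof}
A \emph{fragment} is a nonempty connected set of nodes of the derivation. Its \emph{root} is its lowest node. Its \emph{boundary} consists of those premises of its nodes that lie outside it. A state \emph{fits} a fragment if it is open, refutes the root, and verifies every sequent on the boundary. Let $g(m)$ be the supremum of the costs of states that fit fragments with at most $m$ nodes, or $0$ if there are none. Lemma~\ref{lem:local} gives $g(1)\leq\kappa_0$.

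Let $b\geq1$ bound the number of premises of the rules, and put $\rho=1-\frac1{2b+2}$. Consider a fragment with $m\geq2$ nodes. Like any finite tree, it has a node whose removal leaves components with at most $m/2$ nodes each. There are at most $b+1$ components, so the largest has at least $(m-1)/(b+1)\geq m/(2b+2)$ nodes. Delete the edge that joins this component to the chosen node. The fragment falls into an upper and a lower fragment, each with at most $\rho m$ nodes. Let $z$ be the root of the upper one.

Given a state that fits the whole fragment, apply Lemma~\ref{lem:decide} to the sequent at $z$, with $M=4^{\omega+2}(L+1)^\omega$. Each resulting refinement is of one of three kinds:
\begin{itemize}
\item it is closed, and has cost $0$;
\item it refutes the sequent at $z$, and fits the upper fragment;
\item it verifies the sequent at $z$, and fits the lower fragment.
\end{itemize}
Hence $g(m)+1\leq(M+1)\bigl(g(\lfloor\rho m\rfloor)+1\bigr)$, and so $g(t)\leq(\kappa_0+1)(M+1)^{O(\log t)}$. Since $\log(M+1)=O(\omega\log L)$, this has the required form.

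It remains to consider $(W,W,dQ)$. If it is closed, its cost is $0$, so suppose that it is open. The members of $X$ and the answer $B$ are common. By soundness, so is $\bigvee dQ$. The state therefore decides the end-sequent, and the shadow is equivalent to $\qu p\vdash\qu\{\top\}$. This is not an e-implication, so it is not derivable. The state thus fits the whole derivation, whose boundary is empty, and its cost is at most $g(t)$.
\end{proof}

We need one external result. It is due to Hrube\v{s} and Pudl\'ak (2017), and we quote it in the form given by Je\v{r}\'abek (2024, Theorem~2.6).

\begin{fact}\label{fact:hp}
Let $s=\lceil\sqrt n\,\rceil-1$. Suppose that a monotone circuit, whose inputs are the possible edges on $n$ vertices, rejects every $s$-colorable graph and accepts every graph whose complement is $s$-colorable. Then it has size $2^{\Omega(n^{1/8})}$.
\end{fact}

\begin{definition}[The Sequents $H_{k,n}$]
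Let $k,n\geq2$ and $s=\lceil\sqrt n\,\rceil-1$. Take \emph{edge atoms} $e_{ij}$ for $1\leq i<j\leq n$, and atoms $c_{ia}$ for $1\leq i\leq n$ and $1\leq a\leq s$. Put
\[
B_n=\Bigl(\bigwedge_i\bigvee_ac_{ia}\Bigr)\wedge\bigwedge_{i<j}\bigwedge_a(\neg c_{ia}\vee\neg c_{ja}\vee e_{ij}).
\]
For each function $\lambda$ from the two-element subsets of $\{1,\dots,k\}$ to the edge atoms, put
\[
A_\lambda=\bigvee_{x=1}^k\ \bigwedge_{y\neq x}\lambda\{x,y\}.
\]
Let $Q_{k,n}$ be the question whose answers are $\neg B_n$ and all the $A_\lambda$. Then $H_{k,n}$ is the sequent $Q_{k,n}\vdash\qu B_n$.
\end{definition}

For fixed $k$, this sequent has length $O(n^{k^2})$. We identify a graph with a valuation of the edge atoms. A graph extends to a model of $B_n$ exactly when its complement is $s$-colorable.

\begin{lemma}\label{lem:hard}
$\emptyset\mid Q_{k,n}\twoheadrightarrow_k\qu B_n$. Moreover, if $W$ is the set of models of $B_n$, then $\cost(W,W,dQ_{k,n})\geq2^{\gamma n^{1/8}}$ for each fixed $k$ and all large $n$, where $\gamma>0$ is an absolute constant.
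\end{lemma}

\begin{proof}
Clause (i) holds because $B_n\vee\neg B_n$ is a tautology. Clause (iii) holds because no answer to either question is a tautology. The answer $\neg B_n$ is itself an answer to $Q_{k,n}$. It remains to check that $\{B_n\}\rhd_kQ_{k,n}$.

Take two models of $B_n$. In each, choose for every vertex $i$ a color $a$ with $c_{ia}$ true. Since $s^2<n$, two vertices $i<j$ receive the same pair of colors, and $e_{ij}$ is then true in both models. Given models $w_1,\dots,w_k$ of $B_n$, we may therefore let $\lambda\{x,y\}$ be an edge atom true in both $w_x$ and $w_y$. Each $w_x$ satisfies the $x$th disjunct of $A_\lambda$.

Now let $K$ be a separator for $(W,W,dQ_{k,n})$. Given a graph $G$, apply $K$ to the set $\{A_\lambda:G\vDash A_\lambda\}$. The $A_\lambda$ contain no negations, so this defines a monotone circuit on graphs with only $O(n^{k^2})$ additional gates.

If the complement $\overline G$ is $s$-colorable, then $G$ extends to some $u\in W$. The set given to $K$ is exactly the set of answers true at $u$, so it is accepted.

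If $G$ is $s$-colorable, then $\overline G$ extends to some $v\in W$. No $A_\lambda$ holds in both $G$ and $\overline G$, because any two of its disjuncts, distinct or not, have an edge atom in common. The set given to $K$ is therefore contained in the set of answers false at $v$, so it is rejected. The bound now follows from Fact~\ref{fact:hp}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sound schematic calculus $\mathsf C$ there is an $\varepsilon>0$ such that, for each $k\geq2$ and all large $n$, every tree-shaped derivation of $H_{k,n}$ in $\mathsf C$ of width $\omega$ has size at least
\[
2^{\varepsilon n^{1/16}/\sqrt\omega}.
\]
\end{theorem}

\begin{proof}
A derivation of size $L$ has at most $L$ nodes. Lemma~\ref{lem:interp}, applied to the answer $B_n$, and Lemma~\ref{lem:hard} together give $\kappa\cdot2^{\kappa\omega(\log L)^2}\geq2^{\gamma n^{1/8}}$. For large $n$ it follows that $(\log L)^2\geq\gamma n^{1/8}/(2\kappa\omega)$.
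\end{proof}

The calculus in Theorem~\ref{thm:lower} need not be tailored to $k$. However large $k$ is, these $k$-wise implications remain hard when the agent may use rules that are valid only for $\rhd_2$.

For axiomatic calculi we can drop the restriction to trees and improve the exponent. A \emph{derivation with reuse} is a sequence of sequents, each of which is an axiom or follows from earlier ones.

\begin{theorem}\label{thm:dag}
In a sound axiomatic calculus, for each fixed $k\geq2$, every derivation with reuse of $H_{k,n}$ has size $2^{\Omega(n^{1/8})}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ceiling}, every axiom of the calculus is a $2$-wise implication. By Lemma~\ref{lem:sound}, adding $\Cl$ and $\Eq$ gives a sound schematic calculus. Let $\kappa$ be its constant from Lemma~\ref{lem:interp}.

Take a derivation of size $L$ and discard the lines on which the last does not depend. Cut never removes a d-wff from an antecedent, so every remaining line has the form $R\vdash R'$. Let $W_A$ be the set of all models of $A$. We build one circuit with inputs $dQ_{k,n}$, and call $A$ \emph{served} once some node of it computes a separator for $(W_A,W_A,dQ_{k,n})$. At the start, the answers to $Q_{k,n}$ are served by the inputs.

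Suppose that $R\vdash R'$ is an axiom of the derivation, that all answers to $R$ are served, and that some $B\in dR'$ is not. Lemma~\ref{lem:interp} with $t=1$ gives a separator for $(W_B,W_B,dR)$ with at most $\kappa$ gates. Feed it the nodes that serve the answers to $R$. As in Lemma~\ref{lem:cost}(c), its output serves $B$. Repeat this for as long as possible. At most $\kappa L$ gates are used.

At the end, every axiom $R\vdash R'$ of the derivation has the following property: if all answers to $R$ are served, so are all answers to $R'$. Cut preserves this property, so the last line has it, and $B_n$ is served. By Lemma~\ref{lem:hard}, $\kappa L\geq2^{\gamma n^{1/8}}$ for large $n$.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $\rhd$ be a transitive standard. Exactly one of the following holds.
\begin{itemize}
\item[(a)] $\Rightarrow_\rhd$ is regular e-implication. An adequate schematic calculus then derives each of its instances in one line.
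\item[(b)] There are a $\delta>0$ and an infinite sequence of strong instances of $\Rightarrow_\rhd$ with the following property. In any adequate schematic calculus and at any fixed width, all but finitely many of them require tree-shaped derivations of size at least $2^{N^\delta}$, where $N$ is their length. The same bound holds for derivations with reuse in any adequate axiomatic calculus.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:class}, ${\rhd}={\rhd_k}$ for some $k$. If $k=\infty$, the calculus consisting of $\Cl$, $\Reg$, and $\Eq$ establishes (a) and excludes (b). If $k$ is finite, (a) fails by Lemma~\ref{lem:chain}. For (b), take the sequents $H_{k,n}$ and $\delta=1/(17k^2)$, and apply Lemma~\ref{lem:hard} and Theorems~\ref{thm:lower} and~\ref{thm:dag}.
\end{proof}

\section{Example}\label{sec:ex}

Three judges decide a case by majority. Let $p$, $q$, and $r$ say that the first, second, and third judge voted to convict, and let $T=T_2(p,q,r)$ say that there was a conviction. An agent $\alpha$ must either name a judge who voted to convict or report that there was no conviction. Its question is $Q=\qu\{p,q,r,\neg T\}$.

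It seems reasonable for $\alpha$ to ask whether there was a conviction. Regular implication does not license this, since the answer $T$ names no judge. But any two majorities have a judge in common, so $\twoheadrightarrow_2$ does license it. Put $C_0=\neg T\vee p$, $C_1=\neg T\vee q$, and $C_2=\neg T\vee r$. In $\SC_2$ we have
\[
\frac{C_0,Q\vdash\qu T\qquad C_1,Q\vdash\qu T\qquad C_2,Q\vdash\qu T\qquad \vdash C_i,C_j\ \ (i<j)}{Q\vdash\qu T}\ \mathsf{Sp}_2
\]
The first three premises are instances of $\Reg$, and the rest are instances of $\Cl$. One application of $\mathsf{DE}$ adds the defeaters $\{p\}$, $\{q\}$, $\{r\}$, $\{T\}$, and $\{\neg T\}$. The license then lapses once $\alpha$ learns the verdict or identifies a convicting judge.

This inference can safely be chained to earlier ones. Suppose that $\alpha$ reached $Q$ by a regular implication from a question with two answers. Two of $p,q,r$ must entail the same answer to that question, and $T$ then entails it too. So either verdict answers the original question outright.

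The sequents $H_{2,n}$ describe a similar situation. Here $\alpha$ must name two of $n$ people who have met. It wants to ask whether a given roster places all of them in fewer than $\sqrt n$ rooms, with those who share a room having met. Any two situations in which the answer is yes have a meeting in common, just as any two majorities have a judge in common. This time, however, Theorems~\ref{thm:lower} and~\ref{thm:dag} show that the license has no short derivation in $\SC_2$ or $\AC_2$.

\section{Conclusion}\label{sec:concl}

Transitivity alone does not confine a zetetic agent to regular implication. The agent may go as far as $2$-wise implication, and no further, and every transitive standard along the way has a defeasible calculus. What singles out regular implication is transitivity together with economy. In the calculi covered by Corollary~\ref{cor:dich}, any other transitive standard makes some derivations exponentially large.

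The restriction to schematic rules matters for implementation. By Fact~\ref{fact:copies}, a prover that may rename the atoms of its premises can check a $k$-wise implication with one classical entailment for each answer. A designer who wants the additional inferences can therefore have the agent reason explicitly about several copies of its information.

Three problems remain open. We do not know whether Theorem~\ref{thm:lower} extends to derivations of unrestricted width, or to derivations with reuse in arbitrary schematic calculi. Nor have we treated calculi that derive incorrect implications and rely on defeat to discard them. Finally, there is a gap between our lower bound $2^{N^\delta}$ and the upper bound $2^{O(N)}$ of Theorem~\ref{thm:adequate}.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Baker, K.~A., and A.~F. Pixley (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143, 165--174.
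\item Ciardelli, I., and F. Roelofsen (2011). Inquisitive logic. \emph{Journal of Philosophical Logic}, 40, 55--94.
\item Cordes, M. (2021). Calculizing classical inferential erotetic logic. \emph{The Review of Symbolic Logic}, 14.
\item Groenendijk, J. (2009). Inquisitive semantics: Two possibilities for disjunction. In P. Bosch, D. Gabelaia, and J. Lang (Eds.), \emph{Logic, Language, and Computation}. Springer.
\item Hrube\v{s}, P. (2007). A lower bound for intuitionistic logic. \emph{Annals of Pure and Applied Logic}, 146, 72--90.
\item Hrube\v{s}, P., and P. Pudl\'ak (2017). Random formulas, monotone circuits, and interpolation. In \emph{Proceedings of the 58th IEEE Symposium on Foundations of Computer Science}.
\item Impagliazzo, R., T. Pitassi, and A. Urquhart (1994). Upper and lower bounds for tree-like cutting planes proofs. In \emph{Proceedings of the 9th IEEE Symposium on Logic in Computer Science}.
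\item Je\v{r}\'abek, E. (2009). Substitution Frege and extended Frege proof systems in non-classical logics. \emph{Annals of Pure and Applied Logic}, 159, 1--48.
\item Je\v{r}\'abek, E. (2024). A simplified lower bound for implicational logic. arXiv:2303.15090.
\item Kraj\'i\v{c}ek, J. (1997). Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. \emph{The Journal of Symbolic Logic}, 62, 457--486.
\item Litak, T., and K. Sano (2025). Bounded inquisitive logics: Sequent calculi and schematic validity. arXiv:2507.13946.
\item Mascarenhas, S. (2009). \emph{Inquisitive Semantics and Logic}. Master's thesis, University of Amsterdam.
\item Millson, J. (2019). A cut-free sequent calculus for defeasible erotetic inferences. \emph{Studia Logica}, 107. DOI: 10.1007/s11225-018-9839-z.
\item Millson, J. (2020). A defeasible calculus for zetetic agents. \emph{Logic and Logical Philosophy}. DOI: 10.12775/LLP.2020.019.
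\item Post, E.~L. (1941). \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press.
\item Razborov, A.~A. (1995). Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic. \emph{Izvestiya: Mathematics}, 59, 205--227.
\item Wi\'sniewski, A. (1995). \emph{The Posing of Questions: Logical Foundations of Erotetic Inferences}. Kluwer.
\item Wi\'sniewski, A. (2013). \emph{Questions, Inferences, and Scenarios}. College Publications.
\end{list}

\end{document}
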